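# Sharp iteration bounds for the componentwise Dinkelbach algorithm on smooth convex–concave fractional programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the worst-case speed of the componentwise Dinkelbach algorithm of Günther, Orzan and Precup for minimizing $A(x,y)/B(x,y)$, with $0<c\le B\le C$, over a product of compact convex sets. The parametric functions $A-\lambda B$ are assumed jointly convex and differentiable, with an $L$-Lipschitz derivative in $y$, and $y$ ranges over a set of diameter at most $R$. Put $M=LR^2/(c\varepsilon)$ and $\ell=1+\ln(C/c)$. For large $M$ and initial error at most $LR^2/c$, the worst-case number of steps needed for accuracy $\varepsilon$ has exact order $M\ell$. If $y\in\mathbb R^d$ with $d\ge2$ fixed, and $M$ is large compared with $\ell^2$, the exact order is
$$M\,\ell^{(d-1)/(d+1)}.$$
The original Dinkelbach algorithm solves our extremal problems in one step. In unrestricted dimension, the lower bound also covers Dinkelbach's algorithm with an inner alternating loop, and alternating minimization of the ratio itself. A variant with a shifted parameter has a bound independent of $C$.

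**KEYWORDS** Fractional optimization; Dinkelbach type algorithm; alternating minimization; worst-case complexity; lower bound

**AMS SUBJECT CLASSIFICATIONS** 90C32; 90C25; 90C60

## 1. Introduction and preliminaries

Ratios such as cost per unit of output are usually minimized by Dinkelbach's algorithm [1, 2], which replaces the ratio by a sequence of differences. For objectives depending on two groups of variables, Günther, Orzan and Precup [3] proposed to minimize each difference only once in each group. They proved that the objective values decrease to a limit, and gave Lipschitz conditions under which the iterates converge to a partial minimizer. They stated no rate. We ask how fast their algorithm can be guaranteed to be on smooth convex problems, and what their standing upper bound on the denominator costs.

In what follows, $X$ and $Y$ are real Hilbert spaces, $D_1\subseteq X$ and $D_2\subseteq Y$ are nonempty compact convex sets, and $\operatorname{diam}D_2\le R$. The functions $A,B$ are Fréchet differentiable near $D=D_1\times D_2$, and $0<c\le B\le C$ on $D$. The problem is
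$$f(x,y):=\frac{A(x,y)}{B(x,y)}\longrightarrow\min_{(x,y)\in D}.\tag{P}$$
Let $\lambda^*$ be its optimal value, let $\lambda_0$ be the value of $f$ at the starting point, and write $\Phi_\lambda=A-\lambda B$. The partial problems are
$$\Phi_\lambda(\cdot,y)\to\min_{D_1}\quad(P_y(\lambda)),\qquad\qquad \Phi_\lambda(x,\cdot)\to\min_{D_2}\quad(P_x(\lambda)).$$
For every $\lambda\in[\lambda^*,\lambda_0]$ we assume:

**(C1)** $\Phi_\lambda$ is convex on $D$.

**(C2)** For each $x\in D_1$, the derivative of $\Phi_\lambda(x,\cdot)$ is $L$-Lipschitz on $D_2$.

**Remark 1.1:** Condition (C1) holds if $A$ is nonnegative and convex and $B$ is concave. This is the convex–concave framework of [3, Remark 3.4], with joint convexity and concavity in place of the separate ones.

Given $L,R,\varepsilon>0$, we set
$$S=LR^2,\qquad M=\frac{S}{c\,\varepsilon},\qquad \kappa=\frac Cc,\qquad \ell=1+\ln\kappa .$$
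We denote by $N(\varepsilon)$ the number of steps the componentwise algorithm takes to reach $f\le\lambda^*+\varepsilon$.

For constant $B$ the algorithm is alternating minimization, and the bound $O(M)$ is known (Beck and Tetruashvili [4], Beck [5]; see [6] for computed worst cases). Combining that analysis with the usual estimate for a Dinkelbach step (see Schaible [2]) gives $O(\kappa M)$. Sublinear rates for other methods with a concave denominator were obtained by Boţ and Csetnek [7] and Yuan [8]. The iteration bounds and accelerations in [9–11] concern exactly solved parametric problems, and inexact versions are studied in [12]. We know of no earlier lower bound on the rate of the componentwise algorithm that involves the denominator.

For initial error $\lambda_0-\lambda^*\le S/c$, we obtain the following orders.

| Space $Y$ | Worst case of $N(\varepsilon)$ | Range |
|---|---|---|
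| any dimension | $\Theta(M\ell)$ | $M\ge10^6$ |
| $\mathbb R^d$, $d\ge2$ | $\Theta\big(M\ell^{(d-1)/(d+1)}\big)$ | $M\ge K_d\,\ell^2$ |

The constants in the second row depend on $d$, and the dimension of $X$ is unrestricted. For example, when $y$ varies in the plane, the denominator costs a factor of order $\ell^{1/3}$. Numerical constants have not been optimized.

Section 2 contains two auxiliary estimates. Section 3 presents the algorithms, including one whose bound does not involve $C$. Section 4 proves the upper bounds (Theorems 4.1 and 4.2), and Section 5 constructs problems attaining them (Theorems 5.2 and 5.3).

## 2. Two auxiliary estimates

A *sweep with parameter $\lambda$* takes $(x,y)$ to $(x^+,y^+)$, where $x^+$ solves $(P_y(\lambda))$ and $y^+$ solves $(P_{x^+}(\lambda))$. The first estimate is a form of the standard one for alternating minimization (cf. [4, 5]).

**Proposition 2.1:** *Let $\lambda\in[\lambda^*,\lambda_0]$. Then:*

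1° *For all $(u,v)\in D$ and $t\in[0,1]$, a sweep satisfies*
$$\Phi_\lambda(x^+,y^+)\le(1-t)\Phi_\lambda(x,y)+t\,\Phi_\lambda(u,v)+\tfrac12t^2L|v-y|^2 .$$

2° *After $n\ge1$ sweeps from any point, $\Phi_\lambda-\min_D\Phi_\lambda\le 2S/(n+2)$.*

**Proof:** Let $(p,q)$ be the gradient of $\Phi_\lambda$ at $(x^+,y)$. Optimality of $x^+$ gives $\langle p,u-x^+\rangle\ge0$. By (C1), it follows that $\langle q,v-y\rangle\le\Phi_\lambda(u,v)-\Phi_\lambda(x^+,y)$. Comparing $y^+$ with $y+t(v-y)$ and using (C2), we get
$$\Phi_\lambda(x^+,y^+)\le\Phi_\lambda(x^+,y)+t\langle q,v-y\rangle+\tfrac12t^2L|v-y|^2 .$$
Since $\Phi_\lambda(x^+,y)\le\Phi_\lambda(x,y)$, this proves 1°. Assertion 2° follows by induction, taking a minimizer for $(u,v)$ and $t=2/(n+2)$ in sweep $n+1$, $n\ge0$. ∎

The second estimate produces the exponent $(d-1)/(d+1)$. Its proof moves each point along a unit normal, a device due to Dudley [13] and Bronshteyn and Ivanov [14].

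**Proposition 2.2:** *Let $y_1,\dots,y_n\in\mathbb R^d$ lie in a set of diameter at most $R$, and let $\omega>0$. If*
$$\operatorname{dist}\big(y_i,\operatorname{conv}\{y_{i+1},\dots,y_n\}\big)\ge\omega R\quad\text{for all } i<n,$$
*then $n\le1+(25/\omega)^{(d+1)/2}$.*

**Proof:** We may assume $R=1$, $|y_i|\le1$ and $n\ge2$, so that $\omega\le1$. For $i<n$ choose a unit vector $\nu_i$ with $\langle\nu_i,y_i-y_j\rangle\ge\omega$ for all $j>i$. The points $y_i+\nu_i$ lie in the ball of radius $2$, which can be covered by at most $(5/\sqrt\omega)^d$ balls of radius $\sqrt\omega$.

Let $w$ be the centre of one of these balls, and suppose that $w=y_i+\nu_i+e$ with $|e|\le\sqrt\omega$. For every $j>i$,
$$|w-y_i|\le1+\langle\nu_i,e\rangle+\tfrac12|e|^2\le\langle\nu_i,w-y_i\rangle+\tfrac\omega2\le|w-y_j|-\tfrac\omega2 .$$
For the indices belonging to this ball, the numbers $|w-y_i|$ are therefore $\omega/2$-separated. They lie in $[1-\sqrt\omega,1+\sqrt\omega]$, so there are at most $5/\sqrt\omega$ of them. ∎

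## 3. Dinkelbach type algorithms

The original algorithm [1] minimizes $\Phi_{\lambda_{k-1}}$ over all of $D$ at step $k$. Its componentwise version is the following.

**Algorithm 3.1 (Componentwise Dinkelbach algorithm [3, Algorithm 3.2]):**

*Step 0.* Choose $z_0=(x_0,y_0)\in D$ and put $\lambda_0=f(z_0)$.

*Step $k\ge1$.* Obtain $z_k=(x_k,y_k)$ from $z_{k-1}$ by one sweep with parameter $\lambda_{k-1}$, and put $\lambda_k=f(z_k)$.

A sweep does not increase $\Phi_{\lambda_{k-1}}$, so $(\lambda_k)$ is nonincreasing [3, Theorem 4.1]. One of our lower bounds applies to a wider family of methods.

**Definition 3.1:** A *Dinkelbach type run* is a sequence $z^0,z^1,\dots$ in $D$ in which $z^{i+1}$ arises from $z^i$ by solving one of the two partial problems. The parameter $\lambda$ used for this may depend on $i$ in any way, subject to
$$\min_{0\le j\le i+1}f(z^j)\le\lambda\le f(z^0).\tag{1}$$

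**Remark 3.1:** The definition includes Algorithm 3.1 and its variant that updates $\lambda$ after each partial problem. It includes Dinkelbach's algorithm with warm-started alternating minimization as inner solver, under any inner stopping rule. Since $j=i+1$ is allowed in (1), it also includes exact alternating minimization of $f$: a minimizer of $f$ in one variable solves the partial problem whose parameter is the new value of $f$.

The next algorithm may violate (1), because it aims below the current value. This is the familiar idea of searching on the parameter (see Ibaraki [15]).

**Algorithm 3.2 (Shifted parameter):**

*Step 0.* Choose $z_0\in D$ and a positive number $\delta_0\ge f(z_0)-\lambda^*$.

*Step $k\ge1$.* From $z_{k-1}$, perform $\lceil 8S/(c\delta_{k-1})\rceil$ sweeps with parameter $f(z_{k-1})-\delta_{k-1}/2$. Let $z_k$ be the better of the resulting point and $z_{k-1}$. Put $\delta_k=\frac34\delta_{k-1}$.

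**Proposition 3.1:** *Algorithm 3.2 reaches $f\le\lambda^*+\varepsilon$ within $32M+1+4\ln_+(\delta_0/\varepsilon)$ sweeps.*

**Proof:** We show by induction that $f(z_k)-\lambda^*\le\delta_k$. Write $\delta=\delta_{k-1}$. Only the case $f(z_{k-1})-\lambda^*>\frac34\delta$ needs proof. The parameter $\lambda$ then lies in $[\lambda^*+\delta/4,\lambda_0]$, so $\min\Phi_\lambda\le-c\delta/4$. By Proposition 2.1, the sweeps end at a point where $\Phi_\lambda\le0$. At that point $f\le\lambda\le\lambda^*+\delta/2$. It remains to sum $1+8S/(c\delta_k)$ over the indices with $\delta_k>\varepsilon$. ∎

## 4. Upper bounds for the componentwise Dinkelbach algorithm

For the sequences generated by Algorithm 3.1 we write
$$B_k=B(z_k),\qquad h_k=-\min_D\Phi_{\lambda_k},\qquad G_k=B_{k+1}(\lambda_k-\lambda_{k+1})=-\Phi_{\lambda_k}(z_{k+1}).$$
The sequence $(h_k)$ is nonincreasing. Evaluating $\Phi_{\lambda_k}$ at a global minimizer of $f$ and at $z_l$ gives
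$$h_k\ge c(\lambda_k-\lambda^*),\qquad h_k\ge B_l(\lambda_k-\lambda_l).\tag{2}$$
Since $\Phi_{\lambda_k}(z_k)=0$, Proposition 2.1 yields
$$G_k\ge-t\,\Phi_{\lambda_k}(u,v)-\tfrac12t^2L|v-y_k|^2\quad\text{for }(u,v)\in D,\ t\in[0,1].\tag{3}$$
In particular, $G_k\ge th_k-t^2S/2$. We also set
$$N_0=3\ell+2\ln_+\frac{c(\lambda_0-\lambda^*)}{S}.$$

**Theorem 4.1:** *Under (C1) and (C2), one has $N(\varepsilon)\le40M\ell+N_0$.*

**Proof:** By (2), it suffices to count the indices with $h_k>c\varepsilon$.

We begin with those for which $h_k>2S$, adapting the product argument of Radzik [9]. For these indices $G_k\ge\frac34h_k$. Write $\Delta_k=\lambda_k-\lambda_{k+1}$. If $k\ge1$, then (2) gives
$$\tfrac43B_k\Delta_{k-1}\ge h_{k-1}\ge B_{k+1}(\Delta_{k-1}+\Delta_k)\ge2B_{k+1}\sqrt{\Delta_{k-1}\Delta_k}.$$
Thus $B_{k+1}^2\Delta_k$ decreases at least by the factor $9/4$ at each such step. It starts at no more than $C^2(\lambda_0-\lambda^*)$ and stays above $cS$. Hence there are at most $N_0$ such indices.

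Next fix $H\in\{2S,S,S/2,\dots\}$ with $H>c\varepsilon$, and put
$$I=\{k:H/2<h_k\le H\},\qquad \eta=\frac H{8S}\le\frac14 .$$
The set $I$ consists of consecutive integers. Suppose it is nonempty, let $i$ be its first element, and define
$$u_k=\lambda_i-\lambda_k,\qquad U_k=B_ku_k\qquad(k\ge i).$$
By (2), $U_k\le H$. For $k\in I$, inequality (3) with $t=H/(2S)$ gives
$$G_k\ge\eta H,\qquad\text{and hence}\qquad \sigma_k:=1-\frac{u_k}{u_{k+1}}=\frac{G_k}{U_{k+1}}\ge\eta.\tag{4}$$

Since $u_{k+1}-u_k\ge\eta H/C$, at most $1+1/\eta$ indices of $I$ have $u_k<H/C$. The others satisfy $H/C\le u_k\le H/c$. We divide them into at most $\ell$ *epochs*, the $j$th being defined by $e^{j-1}\le Cu_k/H<e^j$. If $k_0,\dots,k_0+m$ belong to one epoch, then
$$\eta m\le\sum_{k=k_0}^{k_0+m-1}\sigma_k\le\ln\frac{u_{k_0+m}}{u_{k_0}}<1.\tag{5}$$
Consequently $|I|\le(1+\ell)(1+1/\eta)\le20\ell S/H$. The sum of $S/H$ over the admissible values of $H$ is less than $2M$, and the result follows. ∎

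In fixed dimension, few epochs can be long. The reason is that a long epoch contains an iterate far from the convex hull of certain later ones.

**Theorem 4.2:** *Assume (C1), (C2) and $Y=\mathbb R^d$ with $d\ge2$. Then, for an absolute constant $K$,*
$$N(\varepsilon)\le K\big(M\ell^{(d-1)/(d+1)}+\ell\sqrt M\big)+N_0 .$$

**Proof:** We keep the preceding notation, fix $H$, and put $p=(d+1)/2$. An epoch $\{k_0,\dots,k_0+m\}$ is said to have *length* $m$, and is called *long* if $m\ge12\eta^{-1/2}$. In that case $m\ge24$.

Consider a long epoch. Since $k_0>i$, we have $U_{k_0}\ge G_{k_0-1}\ge\eta H$. By (5) and the inequality of arithmetic and geometric means,
$$\prod_{k=k_0}^{k_0+m-1}\frac{G_k}{U_k}=\frac{U_{k_0+m}}{U_{k_0}}\prod_{k=k_0}^{k_0+m-1}\sigma_k\le\frac1{\eta\,m^m}\le\Big(\frac3m\Big)^m .$$
We may therefore mark one index $k$ of this epoch for which
$$G_k\le3U_k/m.\tag{6}$$

Fix $\varrho\in(0,1)$ and consider the long epochs with $m\ge\varrho/\eta$. By (4) and (6), their marked indices satisfy $\varrho H/3\le U_k\le H$. We sort these indices into classes according to the parity of the epoch number $j$ and the integer $s\ge0$ for which
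$$V\le U_k<2V,\qquad V=2^s\varrho H/3 .$$
At most $3/\varrho$ values of $s$ occur.

If $k<l$ belong to one class, then $u_l>e\,u_k$, and so
$$\Phi_{\lambda_k}(z_l)=-B_l(u_l-u_k)\le-V/2 .$$
Let $v$ be a convex combination of the points $y_l$ with $l>k$ in this class. By (C1), $v$ is the second component of a point of $D$ where $\Phi_{\lambda_k}\le-V/2$. Let $m$ be the length of the epoch of $k$. Then (6) and (3), with $t=24/m$, give
$$\frac{6V}m\ge G_k\ge\frac{12V}m-\frac{288L|v-y_k|^2}{m^2}.$$
It follows that
$$|v-y_k|^2\ge\frac{Vm}{48L}\ge\frac{2^s\varrho^2R^2}{18}.$$

Thus Proposition 2.2 applies to each class with $\omega=2^{s/2}\varrho/5$. Since $p\ge3/2$, the number of long epochs with $m\ge\varrho/\eta$ is at most
$$\frac6\varrho+2\sum_{s\ge0}\Big(\frac{125}{2^{s/2}\varrho}\Big)^p\le\Big(\frac{500}\varrho\Big)^p .$$
Taking $\varrho=\eta m$, we see that the $r$th longest of the long epochs has $m\le500\,r^{-1/p}/\eta$. Also $\sum_{r\le\ell}r^{-1/p}\le3\ell^{1-1/p}$. Adding the short epochs and the initial indices, we obtain
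$$|I|\le1502\,\ell^{1-1/p}\eta^{-1}+13\,\ell\,\eta^{-1/2}.$$
Over the admissible values of $H$, one has $\sum\eta^{-1}\le16M$ and $\sum\eta^{-1/2}\le10\sqrt M$. Since $1-1/p=(d-1)/(d+1)$, the proof is complete. ∎

## 5. Lower bounds

Given $L,R,c,C,\varepsilon$, a *test problem* is a finite-dimensional problem (P), with a starting point, that satisfies our assumptions with these constants and has the following properties:

- $A$ is convex, of class $C^1$ and nonnegative on $D$, and $B$ is affine;
- $\lambda_0-\lambda^*\le4\varepsilon$;
- the original Dinkelbach algorithm finds a global minimizer in its first step.

Dilating the variables and multiplying $A$ and $B$ by positive constants transforms runs into runs. Hence only $M$ and $\kappa$ matter, and we take $c=1$.

We shall use the inequality
$$e^{-r}-1+r\ge\frac{r_0-1}{r_0^2}\,r^2\qquad(r\le r_0,\ r_0>1).\tag{7}$$
It holds because $(e^{-r}-1+r)/r^2=\int_0^1(1-s)e^{-sr}\,ds$ is decreasing in $r$. Bounded values of $\kappa$ are covered by an elementary example.

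**Example 5.1:** Let $D_1=D_2=[0,1]$, $B=1$ and $A=2\varepsilon x+\frac12(x-y)^2$, with starting point $(1,1)$. This is a test problem with $M=1/\varepsilon$. The partial problems give $x=(y-2\varepsilon)_+$ and $y=x$. Thus at least $M/4$ minimizations in $x$ are needed to reach $f\le\varepsilon$.

In the next construction, every Dinkelbach type run must follow a curve of length of order $\ln\kappa$ inside a simplex.

**Theorem 5.2:** *If $M\ge10^6$, there is a test problem of dimension $O(\ell)$ on which every Dinkelbach type run solves at least $10^{-6}M\ell$ partial problems before reaching $f\le\lambda^*+\varepsilon$.*

**Proof:** By Example 5.1 we may assume $\ln\kappa\ge2$. Put
$$\gamma=60,\qquad T=\frac{\ln\kappa}\gamma,\qquad\beta=\frac4M,\qquad\rho=720\beta\le\frac1{100}.$$
Let $D_2$ be the standard simplex with vertices $e_0,\dots,e_{\lfloor T\rfloor+2}$. Define the quadratic spline $v:[0,T]\to D_2$ by
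$$v(i+t)=\tfrac12(1-t)^2e_i+\big(\tfrac12+t-t^2\big)e_{i+1}+\tfrac12t^2e_{i+2}\qquad(i\in\mathbb Z,\ 0\le t<1).$$
It is of class $C^1$, and each of its coordinates is unimodal. With positive parts taken coordinatewise, direct calculation gives
$$|v'|\le\sqrt2,\qquad|v''|=\sqrt6\ \text{ a.e.},\qquad|(-v')_+|^2=(1-t)^2+(2t-1)_+^2\ge\tfrac15 .$$

Let $b(\tau)=e^{\gamma(T-\tau)}$, $\chi(\tau)=(b(\tau),v(\tau))$ and $D_1=\operatorname{conv}\chi([0,T])$. For $x=(b,\xi)$ define
$$A(x,y)=\beta(b-1)+\tfrac12|(y-\xi)_+|^2,\qquad B(x,y)=b .$$
We start at $(\chi(0),v(0))$ and take $L=1$, $R=\sqrt2$, $\varepsilon=\beta/2$. Then $\lambda^*=0$ and $\lambda_0<\beta$. With $\theta=\beta-\lambda$,
$$\Phi_\lambda=\theta b-\beta+\tfrac12|(y-\xi)_+|^2 .$$
Since $\xi$ and $y$ lie in the simplex, the only solution of $(P_x(\lambda))$ is $y=\xi$. For $\theta>0$, the only minimizer of $\Phi_\lambda$ on $D$ is $(\chi(T),v(T))$, where $f=0$. So this is a test problem.

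*Claim. If $y=v(\sigma)$, $\sigma+\rho\le T$ and $0<\theta\le2\beta/b(\sigma)$, then $(P_y(\lambda))$ has a unique solution. It equals $\chi(\tau)$ for some $\tau\in(\sigma,\sigma+\rho]$.*

For $\tau=\sigma+s$ with $0\le s\le\rho$, put
$$p=-(v(\sigma)-v(\tau))_+,\qquad\omega=\langle p,v'(\tau)\rangle .$$
Taylor's formula gives $\omega\ge s/5-\sqrt3s^2\ge s/6$. Thus $\omega-\theta\gamma b(\tau)$ is negative at $s=0$ and positive at $s=\rho$. Choose $\tau$ where it vanishes.

The gradient of $\Phi_\lambda(\cdot,y)$ at $\chi(\tau)$ is $(\theta,p)$. Its scalar product with $\chi(\tau+u)-\chi(\tau)$ equals
$$\omega\Big(\Psi(u)+\frac{e^{-\gamma u}-1}\gamma\Big),\qquad\text{where}\quad\Psi(u)=\frac{\langle p,v(\tau+u)-v(\tau)\rangle}{\omega}.\tag{8}$$
Since $|p|\le\sqrt2s\le6\sqrt2\,\omega$, we have $\Psi(u)\ge u-11u^2$. By (7) with $r_0=2$, expression (8) is positive when $u\ne0$ and $\gamma u\le2$.

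If a coordinate $p_i$ is nonzero, then $p_i<0$ and $v_i(\sigma)>v_i(\tau)$. By unimodality, $v_i$ is then nonincreasing on $[\tau,T]$. Hence $\Psi$ is nondecreasing for $u\ge0$. For $\gamma u>2$ we get $\Psi(u)\ge\Psi(2/\gamma)>1/\gamma$, so (8) is again positive. The claim follows by convexity.

Now consider a Dinkelbach type run. We show by induction that, after $i\le T/(2\rho)$ partial problems, the current point is $(\chi(\tau),v(\sigma))$ with $\sigma\le\tau\le i\rho$, and that every first component visited so far is $\chi(\tau')$ with $\tau'\le\sigma+\rho$.

A minimization in $y$ replaces $\sigma$ by $\tau$ and preserves these properties. For a minimization in $x$, it suffices to check the hypothesis on $\theta$ in the claim. By (1), $\theta>0$. Suppose that $\theta>\theta_1:=2\beta/b(\sigma)$. Since $e^{\gamma\rho}<2$, all points visited so far have $b>b(\sigma)/2$, and hence $\Phi_\lambda>0$. The claim applied with $\theta_1$ shows likewise that
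$$\min_{D_1}\Phi_\lambda(\cdot,v(\sigma))\ge\min_{D_1}\Phi_{\beta-\theta_1}(\cdot,v(\sigma))>0 .$$
So $f>\lambda$ at the new point as well as at all earlier ones. This contradicts (1) and completes the induction.

During these steps $b\ge\sqrt\kappa\ge e$, so $f\ge\beta(1-1/e)>\varepsilon$. Finally, $T/(2\rho)=M\ln\kappa/345600\ge10^{-6}M\ell$. ∎

In fixed dimension we use a curve that scans about $n^2$ nested paraboloids, each along a grid of mesh $1/n$. It imitates an extremal configuration for Proposition 2.2.

**Theorem 5.3:** *For each $d\ge2$ there is $K_d>0$ with the following property. If $M\ge K_d\ell$, there is a test problem with $X=\mathbb R^{2d+2}$ and $Y=\mathbb R^d$ on which every execution of Algorithm 3.1 satisfies*
$$N(\varepsilon)\ge K_d^{-1}M\ell^{(d-1)/(d+1)}.$$

**Proof:** *Step 1: the curve.* Let $n\ge1$ be an integer. Traverse the grid $\{0,\dots,n\}^{d-1}\times\{0,\dots,n^2\}$ layer by layer, following a Hamiltonian path of $\{0,\dots,n\}^{d-1}$ alternately forwards and backwards. Parametrize the first $T=n^{d+1}$ edges by arc length as
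$$(a(\tau),j(\tau))\in\mathbb R^{d-1}\times\mathbb R,\qquad0\le\tau\le T .$$
The path is self-avoiding and $j$ is nondecreasing.

For integer $\tau$, add the distinct direction vectors of the edges meeting at that vertex, and let $t(\tau)$ be the projection of the sum onto $\mathbb R^{d-1}$. Interpolate $t$ linearly between integers. Then $|t|\le\sqrt2$, the map $t$ is $2$-Lipschitz, and $j'+\langle t,a'\rangle=1$ almost everywhere. Define
$$v=\Big(\frac an,\ \frac{50|a|^2+j}{n^2}\Big),\qquad q=\Big(\frac{t-100a}n,\ 1\Big),\qquad v_*=(0,4).$$
Choose $Q\ge30$, depending only on $d$, such that $v$ and $q$ are bounded by $Q$ and are $(Q/n)$-Lipschitz.

Let $\Delta$ denote the increment from $\tau$ to $\tau+u$. Expansion gives
$$W:=n^2\langle q(\tau),\Delta v\rangle=50|\Delta a|^2+\Delta j+\langle t(\tau),\Delta a\rangle .$$
Integrating $j'+\langle t,a'\rangle=1$ and using the Lipschitz bound for $t$, we find
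$$\big|W-50|\Delta a|^2-u\big|\le u^2.\tag{9}$$
Moreover, for $u\ge0$,
$$W\ge\tfrac14\min\{u,1\}+25|\Delta a|^2,\qquad n^2|\Delta q|^2\le800\,W.\tag{10}$$

For $u\le1/2$, the first inequality in (10) follows from (9). For $u>1/2$, self-avoidance gives $|\Delta a|+\Delta j\ge1/(2\sqrt2)>1/3$, whence
$$W\ge50|\Delta a|^2+\tfrac13-\tfrac52|\Delta a|\ge25|\Delta a|^2+\tfrac14 .$$
The second inequality follows from the first, because $n^2|\Delta q|^2\le16\min\{u,1\}+2\cdot10^4|\Delta a|^2$. We also have
$$\langle q,v_*-v\rangle=4+\frac{50|a|^2-\langle t,a\rangle-j}{n^2}\ge2.\tag{11}$$

*Step 2: the problem.* Let $\gamma=300Q^4$ and let $m\ge2\gamma n$ be an integer. Put
$$\beta=\frac1{n^2m},\qquad\mu=\frac\beta{2Q^2},\qquad\nu=8Q^2\beta,\qquad\psi(r)=\max_{|\alpha|\le2\beta}\big(\alpha r-\tfrac12\alpha^2\big).$$
The function $\psi$ is nonnegative and has a $1$-Lipschitz derivative, with $\psi'(r)=r$ for $|r|\le2\beta$. For $x=(\zeta,b,\xi,\pi)\in\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R^d$ define
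$$A(x,y)=\zeta+\psi(\langle\pi,\xi-y\rangle)+\tfrac\nu2|\xi-y|^2+\tfrac\mu2|\pi|^2,\qquad B(x,y)=b .$$
Since $\mu\nu=4\beta^2$, the function $A$ is a maximum of convex quadratic functions. It is therefore convex.

For $0\le k\le mT$ put $v_k=v(k/m)$, $q_k=q(k/m)$ and
$$b_k=e^{\gamma(T-k/m)},\qquad\lambda_k=\beta-\frac{U}{b_k},\qquad\text{where}\quad U=\frac{\beta e^{\gamma/m}}{\gamma n^2}<\frac\beta8 .$$
Let $D_2$ be the closed ball of radius $Q$ about the origin. Let $D_1$ be the convex hull of the points
$$x_k=\big(\lambda_kb_k-\tfrac\mu2|q_k|^2,\ b_k,\ v_k,\ q_k\big)\quad(0\le k\le mT),\qquad x_*=(0,1,v_*,0).$$
Our assumptions hold with $L=2Q^2$, $R=2Q$ and $1\le B\le e^{\gamma T}$.

We have $\frac78\beta<\lambda_k<\beta$ and $\frac\mu2|q_k|^2\le\beta/4$. Hence $A\ge0$ on $D$, and $\lambda^*=f(x_*,v_*)=0$. Also $f(x_k,v_k)=\lambda_k$, and the only solution of $(P_{x_k}(\lambda))$ is $y=v_k$.

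We start at $(x_0,v_0)$. The linear minorant $\zeta-\lambda_0b$ of $\Phi_{\lambda_0}$ equals $-\lambda_0$ at $x_*$, and is at least $-U-\beta/4>-\lambda_0$ at every $x_k$. So the original Dinkelbach algorithm moves directly to $(x_*,v_*)$.

*Step 3: the iterates are $(x_k,v_k)$.* Let $1\le k\le mT$. We must show that $x_k$ is the only minimizer of $\Phi_{\lambda_{k-1}}(\cdot,v_{k-1})$ on $D_1$.

Put $w=v_k-v_{k-1}$ and $\beta_k=\langle q_k,w\rangle$. By (9) with $u=-1/m$,
$$|\beta_k/\beta-1|\le51/m\le1/4 .$$
The gradient at $x_k$ is therefore
$$g=(1,\ -\lambda_{k-1},\ \beta_kq_k+\nu w,\ \beta_kw+\mu q_k).$$
Take $l\ne k$, $\tau=k/m$ and $u=(l-k)/m$. Substitution gives
$$J:=\frac{n^2}\beta\langle g,x_l-x_k\rangle=\frac{e^{-\gamma u}-1}\gamma+\frac{\beta_k}\beta W-\frac{n^2|\Delta q|^2}{4Q^2}+E,$$
where $E=n^2\beta^{-1}\langle w,\nu\Delta v+\beta_k\Delta q\rangle$. Since $|w|\le Q/(nm)$,
$$|E|\le\frac{10Q^4}m\min\{|u|,2n\}.\tag{12}$$

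Suppose first that $\gamma u\le16$. We use (7) with $r_0=16$, together with (9), (12), $n|\Delta q|\le Q|u|$ and $|u|\ge1/m$. This gives
$$J\ge\Big(-u+\frac\gamma{20}u^2\Big)+(u-53u^2)-\frac{u^2}4-10Q^4u^2>0 .$$
Suppose next that $\gamma u>16$. Then (12) gives $|E|\le\frac1{16}\min\{u,1\}$, and (10) yields
$$J\ge-\frac1\gamma+\frac34W-\frac14W-|E|\ge\frac{\min\{u,1\}}{16}-\frac1\gamma>0 .$$

For the remaining point $x_*$,
$$\langle g,x_*-x_k\rangle=-\lambda_{k-1}+b_k(\lambda_{k-1}-\lambda_k)-\tfrac\mu2|q_k|^2+\beta_k\langle q_k,v_*-v_k\rangle+\langle w,\nu(v_*-v_k)-\beta_kq_k\rangle .$$
The second term is positive, and the last has modulus at most $20Q^4\beta/(nm)\le\beta/30$. By (11), the sum is at least $\beta(-1-\frac14+\frac32-\frac1{30})>0$. Convexity now shows that $x_k$ is the unique minimizer.

*Step 4: the parameters.* If $\ln\kappa<\gamma$, use Example 5.1, embedded in the required spaces. Otherwise put $S=8Q^4$, $\varepsilon=S/M$ and
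$$n=\big\lfloor(\gamma^{-1}\ln\kappa)^{1/(d+1)}\big\rfloor,\qquad m=\Big\lfloor\frac M{2Sn^2}\Big\rfloor .$$
Then $e^{\gamma T}\le\kappa$. Since $n^3\le\ell$, the condition $m\ge2\gamma n$ holds when $K_d$ is large enough. Also $2\varepsilon\le\beta\le4\varepsilon$, so we have a test problem with $\lambda_k>\varepsilon$ for all $k\le mT$. Consequently
$$N(\varepsilon)>mn^{d+1}\ge\frac{Mn^{d-1}}{4S},$$
which gives the assertion after enlarging $K_d$. ∎

**Remark 5.1:** If $\lambda_0-\lambda^*\le S/c$, then $N_0=3\ell$. Test problems satisfy this condition when $M\ge4$. Theorems 4.1 and 5.2 thus give the first row of the table in Section 1, and Theorems 4.2 and 5.3 give the second. As usual for worst-case bounds, the extremal problems depend on $\varepsilon$. The exact exponent in fixed dimension is proved only for Algorithm 3.1.

**Remark 5.2:** Fix $L,R,c,\varepsilon$ with $M\ge10^6$, and let $C\to\infty$. On the problems of Theorem 5.2, the work of every Dinkelbach type run tends to infinity. On the same problems, Algorithm 3.2 with $\delta_0=4\varepsilon$ needs at most $32M+7$ sweeps. So the constant $C$ assumed in [3] cannot be removed from a dimension-free bound for the componentwise algorithm, and within schemes built from successive partial problems, removing it requires a parameter rule that violates (1).
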